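\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,fancyvrb}
\usepackage[round]{natbib}

\newcommand{\chrrp}{CHR$^{\mathrm{rp}}$}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Cask}{C^{\mathit{ask}}}
\newcommand{\Ctell}{C^{\mathit{tell}}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Scanning from Both Ends\\[4pt]
\large A Short Proof of the Meta-Complexity Theorem\\
for Constraint Handling Rules with Rule Priorities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Koninck showed that Constraint Handling Rules with rule priorities
(\chrrp) can be executed within a time bound expressed in assertions, strong
prefix firings and calls to the built-in solver. His proof rests on a
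scheduler built from mergeable schedules, union-find and modified Fibonacci
heaps. We obtain the same bound from a much smaller scheduler, with a short
and self-contained proof. The setting is the original one: a fixed program in
which the first head of a rule determines its priority, constant time hashing,
and a solver that reports the variables affected by a tell constraint. Dynamic
priorities, deletion and non-ground constraints are all covered. The main
observation is that the partners already joined with a partial match can be
kept contiguous in a list, so that the missing ones are found by scanning the
list from its two ends.

\medskip\noindent
\emph{Keywords:} Constraint Handling Rules, rule priorities, meta-complexity,
lazy matching.
\end{abstract}

\section{Introduction}

A program in Constraint Handling Rules (CHR) \citep{chr} rewrites a multi-set
of constraints by means of guarded, multi-headed rules. In \chrrp{}
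\citep{chrrp}, each rule also has a priority, which may depend on the
constraints it matches. The number of rule firings says little about the
running time of such a program, since most of the work can go into finding
the next rule to fire.

For their Logical Algorithms language, which has priorities and deletion but
only ground data, \citet{la} showed that this work can be paid for by the
\emph{strong prefix firings}: the partial matches that exist at a moment when
nothing more urgent can fire. \citet[Theorem~6]{dk} extended their result to
\chrrp{}, with logical variables and a built-in solver. He gave an
implementation that runs in time
\begin{equation}\label{eq:dk}
\Oh\bigl((1+\Cask)\cdot(A_s+P_s+(A_d+P_d)\cdot\log N)
 +B\cdot\Ctell\cdot(K+\Cask\cdot S)\bigr).
\end{equation}
The parameters and the cost model are recalled in Section~\ref{sec:chrrp}.

The difficulty lies in scheduling. A partial match may be joined with a
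further constraint only when its priority is due, and until then even
constant time per pending pair is too much. Meanwhile constraints are deleted,
and unification merges collections of partial matches that have each been
joined with different partners. De Koninck keeps track of the pending pairs
with the mergeable schedules of a separate report \citep{schedules}, and
orders them with a variant of Fibonacci heaps whose merging cost is analyzed
in a third paper \citep{chrla}.

This paper proves the bound \eqref{eq:dk}, for the same programs and in the
same cost model, without these tools. When a partial match is due, we join it
with \emph{all} of its partners, and when two lists of partners merge, we
concatenate them. The partners that a partial match has seen then always form
a contiguous segment of its list, and no schedule is needed to find the
others. Note that we replace De Koninck's scheduler and do not re-analyze it.
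The new implementation can follow any derivation, including the one taken by
his, so nothing is lost by the replacement.

\paragraph{Overview}
Section~\ref{sec:chrrp} fixes the language, the parameters and the cost model.
Section~\ref{sec:impl} describes the implementation. Section~\ref{sec:meta}
proves the theorem and compares the proof with the original one, and
Section~\ref{sec:concl} concludes.

\section{\chrrp{} and its Complexity Parameters}\label{sec:chrrp}

The setting of this section is that of \citet[Sections 2.2, 5 and~6]{dk}.

\subsection{Syntax}

A program is a finite set of rules, written in De Koninck's intermediate form
\[
p :: r\ @\ \pm H_1,\ ?g_1,\ \ldots,\ \pm H_n,\ ?g_n \iff C .
\]
The \emph{heads} $H_i$ are CHR constraints, marked as kept ($+$) or removed
($-$). The \emph{guard} $g_i$ is a conjunction of built-in constraints on the
variables of $H_1,\ldots,H_i$. The \emph{body} $C$ consists of CHR and
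built-in constraints. The \emph{priority} $p$ is a number (a \emph{static}
rule) or an arithmetic expression in the variables of $H_1$ (a \emph{dynamic}
rule). A rule cannot fire unless $p$ is ground, and we regard this requirement
as part of $g_1$. Smaller priorities are more urgent. The program is fixed, so
constant factors may depend on it.

\subsection{Operational Semantics}

A state consists of a goal, a store of CHR constraints with unique
identifiers, a built-in store, and a history of what has fired. Matching and
guards are evaluated under the built-in store.

\begin{definition}[Matches]
A \emph{match} of length $i$ of rule $r$ is a sequence of $i$ distinct stored
constraints that match $H_1,\ldots,H_i$ under one substitution, for which
$g_1,\ldots,g_{i-1}$ are entailed. It is identified by $r$ and the identifiers
of its constraints, and its priority is the value of $p$. If $g_i$ is entailed
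too, the match is a \emph{prefix} when $i<n$ and an \emph{instance} when
$i=n$. An instance is \emph{applicable} if it has not fired.
\end{definition}

The priority semantics $\omega_p$ has three transitions. \textbf{Introduce}
moves a CHR constraint from the goal to the store. \textbf{Solve} moves a
built-in constraint from the goal to the built-in store, which is called a
\emph{tell}. \textbf{Apply} requires an empty goal and fires an applicable
instance of least priority: the constraints matching its removed heads leave
the store, and its body becomes the goal. A derivation ends when no transition
is possible or the built-in store is inconsistent. Entailment is monotone, so
a match persists until one of its constraints is removed.

An \emph{extension} is a pair $(c,H_{i+1})$, with $i\geq1$, of a stored
constraint and a head that it matches. The \emph{key} of this extension, and
likewise of a prefix of length $i$, consists of $r$, $i$ and the values it
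gives to the variables that $H_{i+1}$ shares with $H_1,\ldots,H_i$. Thus a
prefix $f$ followed by $c$ is a match if and only if $f$ and $(c,H_{i+1})$
have equal keys and $c$ is not in $f$. Equal keys remain equal, and a tell may
make different keys equal.

\subsection{Parameters and Cost Model}\label{sec:model}

\begin{definition}[Strong Prefix Firing]
A match of priority $p$ and length at least two becomes a \emph{strong prefix
firing} as soon as it exists in a state whose goal is empty and in which no
applicable instance has a priority smaller than $p$.
\end{definition}

The original count also includes matches of length one, so it is at least as
large as ours.

\begin{definition}[Candidates]
The \emph{candidates} of a state, and their \emph{tests}, are the following.
\begin{itemize}
\item Each pair $(c,H_i)$ of a stored constraint and a head with the same
predicate. Its test is that $c$ matches $H_i$, followed by $g_1$ if $i=1$.
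\item Each match in the state that has become a strong prefix firing. Its test
is $g_i$, where $i$ is its length.
\end{itemize}
A candidate is \emph{suspended} while its test is undecided. Once the test is
entailed, the candidate is an extension, a prefix or an instance. Here we
identify $(c,H_1)$ with the match $(c)$.
\end{definition}

For a given derivation, the parameters in \eqref{eq:dk} are as follows.
\begin{itemize}
\item $A_s$ and $A_d$ count the introduced constraints whose predicate occurs
in a head of a static and of a dynamic rule, respectively.
\item $P_s$ and $P_d$ count the strong prefix firings of static and of dynamic
rules.
\item $N$ counts the distinct priorities of prefixes and instances, and $B$
counts the tells.
\item $K$ bounds the number of distinct keys of candidates in which any one
variable occurs, and $S$ the number of suspended candidates in which any one
variable occurs, in each state where a tell is made.
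\end{itemize}
We read $K$ and $\log N$, and the costs $\Cask$ and $\Ctell$ below, as being
at least one. Any built-in constraints of the initial goal are counted in $B$.
Its CHR constraints are taken to have predicates that occur in heads, as all
others are inert.

The cost model consists of three assumptions. De Koninck lists the first, and
uses the other two in his implementation and proof.
\begin{description}
\item[(A1)] Hash table operations take constant time.
\item[(A2)] The solver represents terms so that entailed equality is identity,
and matching is syntactic on this representation. A key can therefore be
hashed by treating its variables as constants. It takes constant time to build
and hash a key, to evaluate or compare priorities, to instantiate a body, and
to attach an object to its variables or detach it.
\item[(A3)] An ask takes time $\Cask$. It answers \emph{entailed} exactly when
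its argument is entailed. Otherwise it answers \emph{undecided} or, only if
the argument can no longer become entailed, \emph{disentailed}. A tell takes
time $\Ctell$ and reports at most $\Ctell$ \emph{affected} variables. A key,
or the answer to a candidate's test, changes only if that key or candidate
contains an affected variable.
\end{description}

\section{Implementing \chrrp{} with Two-Ended Scans}\label{sec:impl}

\subsection{Overview}

Pending work is kept in a priority queue, the \emph{agenda}. Its elements are
instances, which wait to fire, and \emph{groups} of prefixes, which wait to be
joined with extensions. A program-dependent part carries out the transitions
and evaluates tests, essentially as in \citet[Section~5.2]{dk}. A
program-independent scheduler forms the groups and finds the pairs to join.

\subsection{Program-Dependent Part}

The implementation represents candidates by \emph{records}. To \emph{test} a
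record $x$ is to ask its test and act on the answer. If it is undecided, $x$
is attached to its variables. If it is disentailed, nothing further happens.
If it is entailed, $x$ is \emph{scheduled}: an instance is inserted into the
agenda, and a prefix or extension is passed to the scheduler by
\texttt{add}$(x)$.

Each constraint lists the records that contain it. A record is \emph{live}
until one of its constraints is removed, and \emph{dead} afterwards. The
transitions are performed as follows.
\begin{description}
\item[Introduce] Store the constraint $c$. Create and test a record for each
candidate $(c,H_i)$.
\item[Solve] Make the tell, and halt if it fails. Call \texttt{rehash}. Then
detach the records attached to affected variables, and test each of them
again.
\item[Apply] Remove the constraints matching the removed heads. For each
record $x$ that dies, detach $x$ if it is attached, and call
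\texttt{drop}$(x)$ if it was passed to the scheduler. Process the body by
\textbf{Introduce} and \textbf{Solve}.
\end{description}
After processing the initial goal, we run the main loop.
\begin{Verbatim}[frame=single,fontsize=\small,samepage=true]
while the agenda is not empty:
    x := pop(agenda)
    if x is a group:    serve(x), then test the records that it created
    else if x is live:  Apply x
\end{Verbatim}

\subsection{Program-Independent Part: the Scheduler}

The live prefixes and extensions that have been added with a common key form a
\emph{bucket}. A bucket stores the number of its members, a doubly linked
\emph{list} of its extensions, and a priority queue of its \emph{passive}
prefixes. Its other prefixes are in groups. A group is also a priority queue
of prefixes, and stands on the agenda at the least priority it contains.
Buckets are kept in a hash table under their keys, and while there they are
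attached to the variables of their keys. A second hash table holds the pairs
$(f,e)$ of a prefix and an extension that have \emph{met}. It is indexed by
record identity, so tells do not affect it.

A new record starts in a bucket of its own. Insertion and unification thus
lead to the same operation, the \emph{merge} of two buckets in \texttt{file}.
\begin{Verbatim}[frame=single,fontsize=\small,samepage=true]
post(Q):  if the queue Q is not empty, insert it into the agenda as a group

file(b):  if the table has no bucket with the key of b, enter b
          otherwise merge b into that bucket a:
              append b.list to a.list;  a.count := a.count + b.count
              post(a.passive);  post(b.passive);  a.passive := empty queue

add(x):   file a new bucket with x alone in its list or passive queue

rehash:   take all buckets attached to affected variables out of the table,
          then file each of them under its new key

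drop(x):  if x is an extension, unlink it from its list
          decrement the count of its bucket; at zero, discard the bucket
\end{Verbatim}
Dead prefixes are left in their queues until they are popped. All joining is
done by the remaining operation.
\begin{Verbatim}[frame=single,fontsize=\small,samepage=true]
serve(G): f := pop(G)
          if f is dead:  post(G) and return
          b := the bucket with the key of f
          from the left end of b.list, and then from its right end:
              walk inwards, calling meet(f,e) on each extension e, until
              the list ends or e is one that f has already met
          insert f into b.passive
          if meet was called:  post(G)
          else:                b.passive := meld(b.passive, G)

meet(f,e): enter (f,e) in the table of pairs
           if the constraint c of e is not in f, create a record for (f,c)
\end{Verbatim}

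\begin{example}
Let one bucket have list $[e_1]$ and passive prefix $f_1$, and another have
list $[e_2]$ and passive prefixes $f_2,f_3$. Unifying their keys gives the
list $[e_1,e_2]$ and the groups $\{f_1\}$ and $\{f_2,f_3\}$. Adding an
extension gives $[e_1,e_2,e_3]$. Suppose that the second group is served and
$f_2$ is popped. The left walk meets $e_1$, the right walk meets $e_3$, and
both stop at $e_2$. Had $e_1$ and $e_3$ died in the meantime, the walks would
have met nothing, and $f_3$ would have become passive along with $f_2$ without
being examined.
\end{example}

\subsection{Priority Queues}\label{sec:queues}

One structure serves for the agenda, the groups and the passive queues. Using
a hash table, number the distinct priorities $1,2,3,\ldots$, first the static
priorities of the program and then the others as they appear. This numbering
is unrelated to their order.

A queue is a finite, possibly empty, top part of the binary tree in which node
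$j$ has children $2j$ and $2j+1$. Node $j$ holds a linked list of the elements
with the $j$th priority. It also points to the node of its subtree that has
the least priority among those with a non-empty list, if there is one. This
pointer can be recomputed in constant time from the node and its children, and
the pointer at the root gives the minimum of the queue.

To insert or pop an element with the $j$th priority, follow the binary digits
of $j$ down from the root, creating any missing nodes. Update the list, and
recompute the pointers along the path. To meld two trees, return one of them
if the other is empty. Otherwise, concatenate the lists of the two roots, meld
their left subtrees, meld their right subtrees, and keep just one root, with
its pointer recomputed. This way of merging tries, and its analysis in
Lemma~\ref{lem:queue}, are well known; see \citet{okasaki} and
\citet{karczmarz}.

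\section{The Meta-Complexity Result for \chrrp}\label{sec:meta}

We assume (A1)--(A3) throughout. Two lemmas show that the implementation finds
the right matches, and two more bound its costs. For a live prefix $f$, let
$M(f)$ be the set of live extensions that $f$ has met.

\begin{lemma}[Segments]\label{lem:segments}
Between scheduler operations, the following hold for each live prefix $f$ that
has been added, where $b$ is its bucket.
\begin{enumerate}
\item[(a)] $M(f)$ is a contiguous, possibly empty, segment of the list of $b$.
\item[(b)] Either $f$ is in a group on the agenda, or $f$ is in the passive
queue of $b$ and $M(f)$ is the whole list.
\item[(c)] Any live prefix $f'$ in the same group as $f$ has bucket $b$ and
satisfies $M(f')=M(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}
A bucket with one member satisfies the claims. The death of an extension
removes it from its list and from every $M(f)$, which preserves them. The
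death of a prefix only removes obligations.

A merge changes no $M(f)$, and a segment of either list is a segment of their
concatenation, so (a) is preserved. Each new group is a former passive queue,
so it satisfies (c) by (b). The merged bucket has no passive prefixes, so (b)
holds.

Consider \texttt{serve}$(G)$. If the popped prefix $f$ is dead, the live
prefixes stay in their group. Otherwise, by (a), the two walks cover exactly
the extensions to the left and to the right of $M(f)$; if $M(f)$ is empty, the
first walk covers the list. Afterwards $M(f)$ is the whole list, and $f$ may
become passive. If the rest of $G$ is posted, it still satisfies (c). If it is
melded, then nothing was met, so $M(f)$ was the whole list already. By (c),
the same is true of every live prefix in $G$, as (b) requires.
\end{proof}

\begin{lemma}[Correctness]\label{lem:correct}
Whenever the main loop inspects the agenda, each applicable instance is either
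on the agenda, or begins with a prefix that is in a group on the agenda.
Consequently, the implementation performs an $\omega_p$ derivation and halts
only when that derivation ends. Every record represents a candidate, and no
candidate is recorded or scheduled twice.
\end{lemma}

\begin{proof}
A record $(c,H_i)$ is created only when $c$ is introduced. A record for a
longer match is created only when its prefix meets its last constraint, and no
pair meets twice. By induction on the length, nothing is recorded twice. A
scheduled record is not tested again, so nothing is scheduled twice. Moreover,
by (A3), every live record whose test is entailed has been scheduled by the
time the agenda is inspected.

Let $(c_1,\ldots,c_n)$ be an applicable instance, and let
$f=(c_1,\ldots,c_i)$ be its longest initial part that has a record. Then
$i\geq1$, and $f$ has been scheduled because its test is entailed. If $i=n$,
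then $f$ is still on the agenda, since it has neither died nor fired. If
$i<n$, then $(c_{i+1},H_{i+1})$ is a scheduled extension with the key of $f$.
By the choice of $i$ it has not met $f$. So $f$ is in a group, by
Lemma~\ref{lem:segments}(b). This proves the first claim.

It follows that no applicable instance has a smaller priority than the element
popped from the agenda, and that none exists when the agenda is empty. A live
instance that is popped has not fired before, so $\omega_p$ allows it to fire.
If a group is popped, the matches created by \texttt{serve} have the priority
of that group, and exist in the current state, whose goal is empty. They are
therefore strong prefix firings, and hence candidates.
\end{proof}

\begin{lemma}[Scheduler Costs]\label{lem:count}
If $m$ records are created for a rule, then the scheduler and the agenda
perform $\Oh(m)$ queue operations and $\Oh(m)$ other steps for that rule,
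apart from constant time for each bucket taken out by \texttt{rehash}.
\end{lemma}

\begin{proof}
Keys contain the rule name, so each bucket and group belongs to one rule. Let
this rule have $n$ heads. At most $m$ buckets are created and each merge
consumes one, so there are at most $m$ merges. A call of \texttt{meet} creates
a record unless the constraint is already in the prefix, which happens at most
$n$ times per prefix. So there are at most $(n+1)m$ such calls.

A group is posted only by a merge (at most twice), after a dead prefix is
discarded (once per prefix), or after a call of \texttt{meet}. Hence at most
$2m+m+(n+1)m$ groups are posted, and at most that many are served. Each
\texttt{serve} makes a constant number of queue operations, and takes a
constant number of other steps plus a constant number per call of
\texttt{meet}. Finally, each record is added and dropped at most once, and
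each instance enters and leaves the agenda at most once.
\end{proof}

\begin{lemma}[Priority Queue Costs]\label{lem:queue}
Inserting or popping an element takes amortized time $\Oh(1)$ for a static
rule and $\Oh(\log N)$ for a dynamic rule. A meld takes amortized time
$\Oh(1)$.
\end{lemma}

\begin{proof}
An insertion or pop at the $j$th priority visits, and at worst creates,
$1+\lfloor\log_2 j\rfloor$ nodes. Here $j=\Oh(1)$ for a static rule, and
$j\leq N+\Oh(1)$ always. Within a meld, each call either returns at once, or
destroys a node and makes two further calls. So a meld takes constant time
plus constant time per destroyed node, and we charge the latter to the
creation of that node.
\end{proof}

The theorem now follows by adding up.

\begin{theorem}\label{the:meta}
Fix a \chrrp{} program in the form of Section~\ref{sec:chrrp}, and assume
(A1)--(A3). On any initial goal, the implementation of Section~\ref{sec:impl}
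performs an $\omega_p$ derivation. If this derivation is finite, it is
completed in time
\[
\Oh\bigl(\Cask\cdot(A_s+P_s+A_d+P_d)+(A_d+P_d)\cdot\log N
 +B\cdot\Ctell\cdot(K+\Cask\cdot S)\bigr),
\]
and in particular within the bound \eqref{eq:dk}.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:correct}, the execution is an $\omega_p$ derivation in which
$\Oh(A_s+P_s)$ records are created for static rules and $\Oh(A_d+P_d)$ for
dynamic rules.

Creating a record, testing it for the first time and handling its death take
$\Oh(\Cask)$ time outside the scheduler. An instance fires at most once and
its body has constant size, so we also charge the traversal of the body to its
record. This gives the first term.

By Lemmas~\ref{lem:count} and~\ref{lem:queue}, the scheduler and the agenda
take $\Oh(A_s+P_s+(A_d+P_d)\cdot\log N)$ time, apart from rehashing. This
includes all merges and all scheduling of records, also when a tell causes
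them.

What remains is the direct cost of the tells. Each takes time $\Ctell$ and
affects at most $\Ctell$ variables. Buckets in the table have distinct keys
and live members, so at most $K$ are attached to a variable, and each is
rehashed in constant time. Attached records are suspended candidates, so at
most $S$ are attached to a variable, and each is tested again in $\Oh(\Cask)$
time. The $B$ tells thus give the last term.
\end{proof}

\subsection{An Example}

The following program shows why prefixes must be handled in groups. Trivial
guards are omitted.

\begin{example}[Cancelled Requests]
Take the rules
\begin{Verbatim}[frame=single,fontsize=\small,samepage=true]
1 :: r1 @ -get(X), -cancel(X)    <=> true.
D :: r2 @ -item(X,D), -get(X)    <=> true.
L :: r3 @ -loop(X,I,L), ?(I > 0) <=> get(X), cancel(X), loop(X,I-1,L).
\end{Verbatim}
and the goal consisting of $\mathtt{item}(a,2),\ldots,\mathtt{item}(a,n+1)$
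and $\mathtt{loop}(a,n,n+2)$. Rule \texttt{r2} has $n^2$ matches of length two
in the course of the derivation. None is a strong prefix firing, because
\texttt{r1} always removes the \texttt{get} constraint first.
Theorem~\ref{the:meta} gives a running time of $\Oh(n\log n)$. Indeed, each
\texttt{get} posts all $n$ items as one group, and a single \texttt{serve}
makes them passive again.
\end{example}

\subsection{Comparison with the Original Result}

\paragraph{The statement}
The parameters depend on the derivation, and $\omega_p$ leaves open the order
within a goal and the choice among instances of equal priority. Our proofs use
neither choice, and the implementation can follow any given sequence of such
choices. For this, keep the lists of the agenda doubly linked, and insert
groups at the front and instances at the back. When the first element of least
priority $p$ is a live instance, no group has priority $p$ or smaller. By
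Lemma~\ref{lem:correct}, that list then contains every instance that
$\omega_p$ allows to fire, and any of them can be popped at the same cost. The
bound therefore holds for every derivation, including the one that De
Koninck's implementation selects.

Like his implementation, ours lets the first head determine the priority. If a
rule needs its first $k$ heads for this, he joins those heads in advance at
top priority \citep[Section~2.2.3]{dk}. The same device works here. Move the
groundness requirement to $g_k$, give shorter prefixes the priority $-\infty$,
and count all matches of length at most $k$ as strong. The proofs are
unchanged.

\paragraph{The proof}
Several ingredients are De Koninck's: the records and their suspension, the
hashing of non-ground keys, and the idea of moving a whole queue of passive
prefixes to the agenda and back. Our groups correspond to his local queues.
The simplification has two sources.

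First, his scheduler joins one pair at a time, so it has to remember how far
each prefix has advanced, across deletions and merges. As described in
\citet[Section~5.3]{dk}, it does so with circular lists of prefix blocks. Their
correctness and cost are taken from \citet{schedules}, and their use of
union-find is the reason why the original theorem treats the inverse Ackermann
function as a constant. We let a prefix meet all of its extensions at once.
This costs nothing extra, since the state does not change during a scan and so
all the resulting matches are strong. Lemma~\ref{lem:segments} then replaces
the data structure, and the assumption on the Ackermann function is not
needed.

Second, to obtain the factor $\log N$, the original proof uses Fibonacci heaps
\citep{fib} with one node per distinct priority, next to separate queues for
static priorities. Such heaps no longer meld in constant time. A further lemma
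bounds their total melding cost by appeal to \citet{chrla}. Here
Lemma~\ref{lem:queue} covers all queues.

\section{Conclusions}\label{sec:concl}

We have proved De Koninck's bound for \chrrp{}, in his cost model, using only
linked lists, hash tables and a binary trie. The proof consists of one
invariant, which says that the extensions met by a prefix are contiguous and
are shared by its group, and a count of the groups posted to the agenda.

\subsection{Related Work}

Counting prefix firings goes back to \citet{mcallester}. Priorities and
deletion were added by \citet{la2,la}, and \citet{linear} gave a related cost
semantics for linear logic programs. These languages work on ground facts, so
their keys never merge. We know of no proof of the \chrrp{} result other than
De Koninck's.

Storing partial matches, and joining a new one with all of its partners at
once, are features of the RETE algorithm \citep{rete}. Postponing joins is the
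idea behind LEAPS \citep{leaps}, on which practical \chrrp{} compilation is
based \citep{compiling}. Our table of pairs is the propagation history of CHR,
applied to partial matches. Charging a merge of tries to the nodes it destroys
is folklore, often called segment tree merging. What we add is the two-ended
scan with its invariant, and the resulting proof.

\subsection{Future Work}

We have neither programmed the scheduler nor tried to save memory. The table
of pairs, the dead prefixes and the empty trie nodes are not reclaimed
promptly. It would be interesting to know how little space suffices for the
same time bound, and how the scheduler compares in practice with existing
\chrrp{} systems.

\end{document}
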